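# Proactive Retention Aware Caching in Undirected Networks: A Constant-Factor Approximation of the Optimal Adaptive Policy for Independent Requests and Large Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that pays rent for every cached copy must decide where to keep a file, for how long, and over which links to multicast it. Shukla and Abouzeid formulated the proactive version of this problem for one tier of caches and left multi-hop networks open. We consider an arbitrary undirected network with fixed link costs, rents that may depend on the node and the time slot, and independent requests with known, time-varying probabilities. For caches without capacity limits, we give a randomized polynomial time algorithm that fixes every retention decision before any request is seen. Its expected cost is within an absolute, though large, constant factor of the best adaptive policy. It is also within $O(\sqrt{\log(2+n)})$ of a clairvoyant that knows all requests, where $n$ is the expected number of requests. We prove that no policy improves this order, even on a line. For unit-size files and cache capacities $B_v$, we obtain a constant cost factor against the best capacity-respecting adaptive policy while storing $O(B_v+\log(NT))$ files at node $v$, where $N$ and $T$ count nodes and slots.**

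## I. Introduction

Cloud storage is billed by duration, and retaining data in flash memory wears the device. Motivated by these costs, Shukla and Abouzeid [1] introduced Proactive Retention Aware Caching (PRAC), in which retention times are chosen from a demand forecast at the start of a time frame. Their network has one server that broadcasts to a tier of caches. They asked what happens in a multi-hop network, where a request can be served by several caches and storage decisions interact with routing.

In such a network a copy is both a point of service and a source for later copies. An optimal controller would watch the requests and reposition the copies after every slot. It solves a Markov decision process with exponentially many states and an unbounded number of stages. The basic question for proactive caching is whether an efficiently computed plan, fixed in advance, can compete with this controller. We show that it can, up to a constant factor, when links are undirected, requests are independent and caches are large.

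Earlier extensions of PRAC treat multi-path access at the wireless edge [2] and user mobility [3]. Storage and multicast over a network were studied by Papadimitriou et al. [4]. For *known* requests and a uniform rent, constant factors were obtained on lines [5] and grids [6], and a logarithmic factor on general networks [6]. For *adversarial* requests, Kantor and Kutten [7] gave a tight deterministic ratio of $\Theta(\sqrt{\log N})$ on a line, and Zuo et al. [8] studied unequal rents with a uniform transfer cost. These results do not use a probabilistic forecast. We show that under uncertain demand their benchmark, the offline optimum, is unattainable within any constant.

Constant factors are also known for static data placement [9] and for stochastic network design in which purchases last forever [10]–[12]. Facility leasing [13] and dynamic facility location [14] do involve time, but they allow a facility to open without being supplied from an existing one. In our problem every copy must descend from the server along a path that moves forward in time.

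Summary of Contributions:

1) For large caches, we compute in randomized polynomial time a proactive plan whose expected cost is within a constant factor of the optimal adaptive policy (see Theorem 1). The constant is independent of the undirected topology, the horizon, the rents and the independent request probabilities.
2) In the same model, we show that the worst-case cost of not knowing the requests is a factor $\Theta(\sqrt{\log(2+n)})$, where $n$ is the expected number of requests. The same plan attains this order (see Theorem 2).
3) We extend the constant cost factor to many unit-size files that share finite caches, at the price of enlarging each capacity $B_v$ to $O(B_v+\log(NT))$ (see Theorem 3).

Two ingredients may be of separate interest. The first shows that all temporal gaps in a schedule, at all distance scales together, can be bridged for a constant multiple of its cost (see Lemma 5). The second is a 15-approximation for facility location with arbitrary availability intervals and prices (see Lemma 7).

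## II. System model and preliminaries

### A. System model

The network is a connected undirected graph $G=(V,E)$ with $N\ge2$ nodes. One node $o$ is the server. A frame consists of slots $1,\dots,T$, and initially only the server has the file. We make the following assumptions.

- *Download cost:* Sending the file over link $e$, in either direction and in any slot, costs $c_e>0$. The file may cross any number of links in a slot, and any node that has it may forward it. A multicast therefore pays once per link. Let $d$ be the shortest path metric of $G$.
- *Storage cost:* Retaining a copy at $v$ from slot $t$ to slot $t+1$ costs a rent $a_v(t)\in[0,\infty]$. The server has rent zero. Infinite rent models a node without a cache.
- *Content demands:* Node $v$ requests the file in slot $t$ with known probability $p_{(v,t)}$, independently across nodes and slots. A request must be served in its own slot.
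- *Large caches:* Until Section V there are no capacity limits, so it suffices to consider one file.

In [1], a copy written at the start of the frame and kept for $y$ slots costs $\alpha g(y)$. For such a copy, this is the rent $a_v(t)=\alpha(g(t)-g(t-1))$. Unlike the one-way broadcast network of [1], our network lets caches supply each other and be refilled during the frame.

### B. Problem formulation

A *point* is a pair $x=(v_x,t_x)$ of a node and a slot. We write $d(x,y)$ for $d(v_x,v_y)$. The time-expanded graph $\mathcal G$ has the points as vertices. It has *link arcs* in both directions for each link and slot, and a *retention arc* $(v,t)\to(v,t+1)$ whenever $a_v(t)<\infty$.

A *schedule* $X$ is a subgraph of $\mathcal G$ that contains the server path $(o,1)\to\dots\to(o,T)$ and in which every point is reachable from $(o,1)$. Let $c(X)$ be its cost, and let $X_t=\{v:(v,t)\in X\}$. Let $R$ be the random set of requested points. We compare three ways to serve $R$.

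- A *clairvoyant* pays $\mathrm{OPT}(R)$, the least cost of a schedule containing $R$. Put $\mathrm{CLV}=\mathbb E[\mathrm{OPT}(R)]$.
- An *adaptive policy*, possibly randomized, builds a schedule containing $R$. It chooses the arcs whose tails lie in slot $t$ after seeing the requests of slots $1,\dots,t$. Let $\mathrm{ADP}\ge\mathrm{CLV}$ be the least expected cost of such a policy.
- A *proactive plan* is a schedule $X$ fixed in advance. Each request fetches the file from the nearest node that has it under $X$ in that slot.

Even if these fetches share no links, the expected cost of a plan is at most

$$L(X)=c(X)+\sum_x p_x\,d(v_x,X_{t_x}). \tag{1}$$

Our goal is to compute a plan with $L(X)=O(\mathrm{ADP})$. For $T=1$ and probabilities in $\{0,1\}$ this is the Steiner tree problem, so a ratio arbitrarily close to one is NP-hard to achieve [15].

### C. Distances in space and time

Let $D$ be the shortest path distance in $\mathcal G$ when directions are ignored.

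**Lemma 1.** *(a) $d(x,y)\le D(x,y)$, with equality if $t_x=t_y$.*

*(b) If $t_x\le t_y$, there is a directed path from $x$ to $y$ of cost $D(x,y)$.*

*(c) If $t_x\le t_y\le t_z$, then*
$$D(y,z)\le D(x,z)+d(x,y),\qquad D(x,y)\le D(x,z)+d(y,z).$$

*Proof.* *Clamping* to an interval of slots moves each point to the nearest slot in that interval. It maps every edge to an edge of the same cost or to a single point, so it does not increase $D$. Clamping to one slot gives (a). Clamping a shortest path from $x$ to $z$ to $[t_y,t_z]$ or to $[t_x,t_y]$ gives (c).

For (b), clamp a shortest path to $[t_x,t_y]$, and then replace each slot by the largest slot seen so far along the path. The result is a directed walk, and each of its retention arcs was on the original path. ■

By (b), the cost of extending a schedule $X$ to a point $y$ is

$$\delta(X,y)=\min\{D(x,y):x\in X,\ t_x\le t_y\}.$$

### D. The value of adaptivity

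A sampling argument in the style of [10]–[12] shows that a good plan exists. The difficulty lies in finding one.

**Lemma 2.** *There is a schedule $Y$ with $L(Y)\le3\,\mathrm{ADP}$.*

*Proof.* Let $Y$ be the random schedule built by an optimal policy. Fix a slot $t$. Let $R_t$ be its set of requesting nodes, and let $C_t$ consist of the server and the nodes that retain a copy into slot $t$. Put
$$e_v=d\big(v,\;C_t\cup(R_t\setminus\{v\})\big)\ge d(v,Y_t).$$
Since $e_v$ is independent of the event $v\in R_t$, we have $\sum_vp_{(v,t)}\mathbb E[e_v]=\mathbb E\sum_{v\in R_t}e_v$.

After $C_t$ is contracted to one vertex, the links used in slot $t$ contain a tree spanning that vertex and $R_t$. Walk around this tree from the contracted vertex, and cut the walk at its first visit to each node of $R_t\setminus C_t$. The piece that starts at $v$ costs at least $e_v$. Thus $\sum_{v\in R_t}e_v$ is at most twice the link cost of the slot. Summing over slots gives $\mathbb E[L(Y)]\le3\,\mathbb E[c(Y)]$. ■

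## III. Analytical results for large caches

Our algorithm has two phases. The first builds a *backbone*, a cheap schedule $X$ for which $\sum_xp_x\delta(X,x)$ is small. This is not yet a good plan. The path that realizes $\delta(X,x)$ may use retention arcs, and these must be paid for in full before we learn whether $x$ is requested. The second phase decides which such paths to buy.

### A. Building a backbone

Connecting points greedily in time order can pay for the same stretch of network once at every distance scale. To avoid this, whenever we buy a long connection we spend a comparable amount on delivering the file early to later requests. Related investment steps appear in [5] and [16]. Here the value of each request is determined by a backward pass over a sample.

We use Garg's polynomial time 2-approximation for the rooted $k$-MST problem [17]. That problem asks for a cheapest tree containing a given root and at least $k$ vertices. It yields the following routine.

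**Quota routine.** *Given nonnegative node prizes, a root and $f>0$, the routine either fails or returns a tree in $G$ that contains the root, costs at most $2f$ and has prize at least $f/2$. It does not fail if some tree containing the root costs at most $f$ and has prize at least $f$.*

To obtain it, cap the prizes at $f$ and round them up to multiples of $f/(2N)$. Attach $N+1$ zero-cost leaves to a node for each such unit, and take $k=2N(N+1)$. Fail if Garg's tree costs more than $2f$. A tree with at least $k$ vertices has at least $2N$ units, and rounding added at most $N$ of them.

Fix a total order $\prec$ on the points in which earlier slots come first. The *scales* are the powers of two in $[c_{\min}/6,\ \max_vd(o,v)]$, where $c_{\min}$ is the least positive arc cost. Draw a sample $S$ with the distribution of $R$.

We assign a *level* $\rho_x$ to every point $x$, sampled or not, in decreasing order of $\prec$. Given $x$ and a scale $f$, each $w\in S$ with $w\succ x$ offers the prize $\pi=\min(\rho_w,f)$ at node $v_w$, provided that

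$$D\big((v_w,t_x),w\big)\le\pi. \tag{2}$$

Prizes at the same node add up. The scale $f$ is *open* for $x$ if at least one of the following holds:

- **(O1)** $d(o,v_x)\le f$.
- **(O2)** The set $U(x,f)=\{u\prec x:D(u,x)\le f\}$ satisfies $\sum_{u\in U(x,f)}p_u\ge1/2$.
- **(O3)** The quota routine, with root $v_x$, parameter $f$ and these prizes, returns a tree.

Let $\rho_x$ be the largest scale that is not open for $x$, or $0$ if all scales are open.

---
**Algorithm 1** Backbone

1. Draw $S$ and compute the levels. Let $X$ be the server path.
2. For each point $x$ in increasing order of $\prec$, put $\Delta=\delta(X,x)$. If $\Delta>6\rho_x$:
   - Let $f$ be the scale with $3f<\Delta\le6f$.
   - Extend $X$ to $x$ at cost $\Delta$.
   - If (O3) holds for $x$ and $f$, multicast from $v_x$ over the returned tree in slot $t_x$.

**Output:** The schedule $X$.

---

**Lemma 3.** $\mathbb E\sum_{x\in S}\rho_x=\mathbb E\sum_xp_x\rho_x\le24\,\mathrm{CLV}$.

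*Proof.* The level $\rho_x$ depends only on the sampled points after $x$, which gives the equality.

Call $x\in S$ *isolated* if $\rho_x>0$ and $S\cap U(x,\rho_x)=\emptyset$. Condition on the sampled points after $x$ and on $x\in S$. If $\rho_x>0$, then (O2) fails at scale $\rho_x$, so $x$ is isolated with probability at least $1/2$. It therefore suffices to prove, for every $S$, that

$$\sum_{x\text{ isolated}}\rho_x\le12\,\mathrm{OPT}(S). \tag{3}$$

Take an optimal schedule for $S$ that is an arborescence. For $w\in S$ in increasing order, let $P_w$ be the path in it that leads to $w$ from the union of the server path and the earlier paths. Let $b_w$ be the first point of $P_w$ and $\ell_w$ its cost. Then $\sum_w\ell_w\le\mathrm{OPT}(S)$.

Call an isolated $w$ *heavy* if $\rho_w>4\ell_w$. The other isolated points contribute at most $4\,\mathrm{OPT}(S)$ to (3). If $w$ is heavy, then $b_w$ is not on the server path, because (O1) fails at scale $\rho_w$. So $b_w$ lies on $P_u$ for some $u\prec w$. Fix one such $u$, and call $w$ a *child* of $u$.

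We show that the levels of the children of any $u$ sum to at most $8\ell_u$. For a child $w$, let $q_w$ be the cost of $P_u$ from $b_w$ to $u$, and note that $t_{b_w}\le t_u\le t_w$. Repeatedly select a remaining child $x$ of largest level $f=\rho_x$. Remove it together with the set $W$ of other remaining children $w$ that have $|q_w-q_x|\le f/4$. Each selection has three properties.

*First, $q_x>f/4$.* Isolation and Lemma 1(c) give $f<D(u,x)\le\ell_x+q_x$.

*Second, every $w\in W$ comes after $x$.* Otherwise $t_{b_x}\le t_w\le t_x$, and Lemma 1(c) gives
$$D(w,x)\le\ell_x+d(b_x,w)\le\ell_x+f/4+\ell_w<f.$$
This contradicts the isolation of $x$.

*Third, $\sum_{w\in W}\rho_w<f$.* For $w\in W$ we have $t_{b_w}\le t_x\le t_w$, so Lemma 1(c) gives $D((v_w,t_x),w)\le2\ell_w<\rho_w$. Thus $w$ offers the prize $\rho_w$ to $x$ at scale $f$.

Suppose these prizes sum to at least $f$. They are powers of two no larger than $f$, so the prizes of some subset $W'$ sum to exactly $f$. Project onto $G$ the path $P_x$, the paths $P_w$ for $w\in W'$, and the part of $P_u$ that joins their first points. The result is connected, contains $v_x$, has prize at least $f$ and costs at most $f/4+f/4+f/2=f$. Then (O3) holds at scale $\rho_x$, a contradiction.

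By the selection rule and the first property, the intervals $(q_x-\rho_x/4,\,q_x]$ of the selected children are disjoint and lie in $[0,\ell_u]$. The selected levels therefore sum to at most $4\ell_u$. By the third property, the levels of all children sum to at most $8\ell_u$. Summing over $u$ proves (3). ■

**Lemma 4.** *The output of Algorithm 1 satisfies*
$$\mathbb E[c(X)]\le1920\,\mathrm{CLV},\qquad \mathbb E\sum_xp_x\delta(X,x)\le144\,\mathrm{CLV}.$$

*Proof.* Once $x$ has been processed, $\delta(X,x)\le6\rho_x$. The second bound follows from Lemma 3.

Consider a step that extends $X$ to $x$. Its scale satisfies $f>\rho_x$, so it is open. Condition (O1) fails because $3f<\Delta\le d(o,v_x)$.

*Suppose (O3) holds.* The step costs at most $8f$. For each $w$ that offers a positive prize $\pi$ on the returned tree, charge $16\pi$ to the pair $(w,\pi)$. These charges cover the step.

No pair is charged twice. If an earlier $x'$ had charged $(w,\pi)$, then $y=(v_w,t_{x'})$ would be in $X$, with $D(y,w)\le\pi\le f$ by (2). Since $t_y\le t_x\le t_w$, Lemma 1(c) would give
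$$\Delta\le D(y,x)\le f+d(x,w)\le3f,$$
which is false. Each $\pi$ is a power of two no larger than $\rho_w$, so these steps cost at most $32\sum_{w\in S}\rho_w$ in total.

*Otherwise (O2) holds.* The step costs at most $6f$. In a separate account, charge $12p_uf$ to the pair $(u,f)$ for each $u\in U(x,f)$. For each such $u$,
$$3f<\Delta\le\delta(X,u)+f\le6\rho_u+f.$$
Thus $f<3\rho_u$, and hence $f\le2\rho_u$.

Again no pair is charged twice. If an earlier $x'$ had charged $(u,f)$, then $x'\in X$ and $t_u\le t_{x'}\le t_x$. Lemma 1(c) would give $\Delta\le D(u,x)+d(u,x')\le2f$. These steps therefore cost at most $48\sum_up_u\rho_u$ in total.

By Lemma 3, $\mathbb E[c(X)]\le(32+48)\cdot24\,\mathrm{CLV}$. ■

### B. Completing a backbone with leases

Fix a schedule $X$. A *lease* is a pair $i=(x,z)$ of points with $x\in X$ and $t_x\le t_z$. Its *price* is $h_i=D(x,z)$, and it is *active* in the slots $[t_x,t_z]$. Buying it adds to $X$ a directed path from $x$ to $z$ of cost $h_i$.

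In each active slot, that path has a copy within distance $h_i$ of $v_x$. We accordingly define the *access cost* of a point $y$ in an active slot as $d(x,y)+h_i$.

For a set $F$ of leases, let $h(F)$ be its total price and $A_F(y)$ the least access cost of $y$. We always include in $F$ all leases of price zero, among them the *trivial* leases $(x,x)$. Put

$$\Phi(F)=h(F)+\sum_yp_yA_F(y),\qquad\Phi^*=\min_F\Phi(F).$$

The schedule $X^F$ obtained by buying $F$ satisfies

$$L(X^F)\le c(X)+\Phi(F). \tag{4}$$

An optimal plan may feed many copies through one shared tree, whereas every lease pays for its own path. We now show that this restriction loses only a constant factor.

Let $\mathcal B(y,r)$ be the closed ball of radius $r$ around $y$ in the distance $D$. If it meets $X$, let $\mathrm{span}(y,r)$ be the lease from an earliest point of $X$ in the ball to a latest point of the ball. The triangle inequality gives the following property.

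**(P)** The lease $\mathrm{span}(y,r)$ has price at most $2r$. It is active in slot $t$ whenever $t_x\le t\le t_z$ for some $x\in X\cap\mathcal B(y,r)$ and $z\in\mathcal B(y,r)$. A point $y'$ in such a slot has access cost at most $d(y,y')+3r$.

When measuring length inside a ball, we regard edges as undirected segments that can be subdivided, and extend $D$ to their interiors.

We first handle points that have the backbone nearby both before and after them. Define

$$\gamma(y)=\min\big\{\max\big(D(x^-,y),D(y,x^+)\big):\ x^-,x^+\in X,\ t_{x^-}\le t_y\le t_{x^+}\big\}.$$

This is finite, since the server point in slot $t_y$ can serve as both $x^-$ and $x^+$.

**Lemma 5.** *There is a set $F$ of leases with $h(F)\le60\,c(X)$ and $A_F(y)\le531\,\gamma(y)$ for every point $y$.*

The proof shows that each necessary bridge across a gap closes a long cycle, and so shortens an auxiliary tree. This exchange is in the spirit of the analysis of greedy Steiner forests in [18].

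*Proof.* If $\gamma(y)=0$, the free lease $(x^-,y)$ has access cost zero. For every other point, its *class* is the least power $g$ of $9$ with $g\ge\gamma(y)$.

*Construction.* Start with $H=X$ and process the points by increasing class. A point $y$ of class $g$ becomes a *trigger* if both of the following hold:

- **(T1)** $d(v_y,H_{t_y})>7g$.
- **(T2)** No previous trigger of class $g$ lies in $\mathcal B(y,14g)$.

For a trigger $y$, fix points $x^-,x^+$ that attain $\gamma(y)$, and call them its *terminals*. Add to $H$ a *bridge*, consisting of shortest directed paths from $x^-$ to $y$ and from $y$ to $x^+$. The bridge costs at most $2g$ and lies in $\mathcal B(y,g)$. Add $\mathrm{span}(y,15g)$ to $F$.

*Access costs.* Let $y'$ have class $g$. Suppose it lies in $\mathcal B(y,14g)$ for a trigger $y$ of class $g$, possibly $y'$ itself. Then $\mathcal B(y,15g)$ contains $y'$ and a point of $X$ no later than $y'$. By (P), $A_F(y')\le59g$.

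Otherwise (T1) failed for $y'$. Then some $z\in H$ in the same slot has $d(z,y')\le7g$. If $z\in X$, use its trivial lease. If not, $z$ lies on the bridge of a trigger of class at most $g$. The lease of that trigger is active in slot $t_z$, and (P) gives $A_F(y')\le7g+g+45g$.

In every case $A_F(y')\le59g\le531\,\gamma(y')$.

*Price.* Let $\nu_g$ be the number of triggers of class $g$, and let $\mu_g=\sum_{g'>g}\nu_{g'}$. Since $h(F)\le30\sum_gg\nu_g$, it suffices to show that $\sum_gg\nu_g\le2c(X)$.

Let $H^g$ be the undirected graph $H$ just before class $g$ is processed. Let $\Lambda_g$ be the least cost of a tree in $H^g$ that contains $(o,1)$ and the terminals of all triggers of class at least $g$. All terminals lie in $X$, so $\Lambda_g\le c(X)$. We claim that

$$\Lambda_{9g}\le\Lambda_g-g(\nu_g-4\mu_g). \tag{5}$$

Since $\sum_gg\mu_g\le\frac18\sum_gg\nu_g$, summing (5) over consecutive powers of $9$ gives the required bound.

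To prove (5), let $Z$ be a tree that attains $\Lambda_g$. Let $Z_0$ be its minimal subtree containing $(o,1)$ and the terminals of class greater than $g$. Call these terminals, and the vertices of degree at least three in $Z_0$, *special*. There are at most $4\mu_g$ special vertices.

By (T2), the balls $\mathcal B(y,7g)$ of the triggers of class $g$ are disjoint. By (T1), none contains $(o,1)$. At least $\nu_g-4\mu_g$ of them contain no special vertex. Starting from $Z_0$, we save $g$ in each such ball, making changes only inside that ball.

Fix such a trigger $y$, and let $Q^-$ and $Q^+$ be the paths in $Z$ from its terminals to $Z_0$. Suppose one of them costs more than $g$. Its initial segment of length $g$ lies in the ball and was discarded in passing from $Z$ to $Z_0$. This is the required saving.

Otherwise, let $z^-,z^+\in Z_0$ be the ends of the two paths. Together with the bridge, the paths form a walk $Q$ from $z^-$ to $z^+$. This walk costs at most $4g$ and lies in $\mathcal B(y,2g)$.

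Let $P$ be the path from $z^-$ to $z^+$ in the current tree. Then $P$ must leave $\mathcal B(y,7g)$. Indeed, the current tree agrees with $Z_0$ inside this ball. If $P$ stayed inside, then $Q^-\cup P\cup Q^+$ would connect $x^-$ to $x^+$ in $H^g$ within the ball. It would visit slot $t_y$, contradicting (T1).

Consequently $P$ has an initial segment of length $5g$, and this segment lies in the ball. It contains no branch vertex and no vertex that the tree must keep. Delete its interior. This splits the tree into two components, one containing $z^-$ and the other $z^+$. Reconnect them by a minimal subpath of $Q$. We again have a tree, and its cost has fallen by at least $5g-4g=g$.

After all these changes, trim any dangling partial edges. The resulting tree lies in $H^{9g}$ and contains all required vertices. This proves (5). ■

We can now imitate any other schedule by leases.

**Lemma 6.** *For all schedules $X$ and $Y$, the leases of $X$ satisfy*
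$$\Phi^*\le60\,c(X)+531\sum_xp_x\delta(X,x)+532\,L(Y).$$

*Proof.* We enlarge the set $F$ of Lemma 5, at an additional price of at most $12c(Y)$, so that

$$A_F(y)\le531\,\delta(X,y)\quad\text{for all }y\in Y. \tag{6}$$

Let $\psi(y)=\min_{x\in X}D(x,y)$, so that $\psi(y)\le\delta(X,y)$. If $\psi(y)<\delta(X,y)$, then a nearest point of $X$ is later than $y$. Hence $\gamma(y)\le\delta(X,y)$, and (6) holds already. If $\delta(X,y)=0$, a free lease suffices.

The remaining points of $Y$ have $\psi(y)=\delta(X,y)>0$. Repeatedly select one with the largest value $r=\psi(y)$, buy $\mathrm{span}(y,3r/2)$, and remove all remaining points in $\mathcal B(y,r/2)$.

A removed point $y'$ has $r/2\le\psi(y')\le r$. So $\mathcal B(y,3r/2)$ contains $y'$ and a point of $X$ no later than $y'$. By (P), $A_F(y')\le5r\le10\,\delta(X,y')$.

The balls $\mathcal B(y,\psi(y)/4)$ of the selected points are disjoint. Each contains length at least $\psi(y)/4$ of $Y$, because $Y$ connects $y$ to $(o,1)\in X$. The new leases therefore cost at most $\sum3\psi(y)\le12c(Y)$. This establishes (6).

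Finally, for any point $x$, let $y$ be a nearest point of $Y$ in the same slot. Then
$$A_F(x)\le d(x,y)+A_F(y)\le531\,\delta(X,x)+532\,d(x,y).$$
Multiply by $p_x$, sum over $x$, and add $h(F)$. ■

### C. Choosing the leases

Minimizing $\Phi$ is a metric facility location problem with availability intervals. The clients are the points with positive probability. The facilities are the at most $(NT)^2$ leases. Place lease $i=(x,z)$ at the end of a new edge of length $h_i$ attached to $v_x$. Its distance $d_{iy}$ to client $y$ then equals the access cost. Client $y$ may use $i$ only if $i$ is active in slot $t_y$.

The facility leasing algorithm of [13] extends a chosen lease in both directions of time at the same price. We cannot do this, because rents vary and the file may not have arrived yet. We use the dual ascent of Jain and Vazirani [19] with a different pruning rule.

Raise variables $\alpha_y$ from zero at a common rate. A facility $i$ becomes *tight*, at time $\theta_i$, when

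$$\sum_{y:\ i\text{ active in }t_y}p_y(\alpha_y-d_{iy})^+=h_i.$$

Freeze $\alpha_y$ as soon as $\alpha_y\ge d_{iy}$ for some tight $i$ that is active in slot $t_y$. Call this $i$ the *witness* of $y$, and note that $\theta_i\le\alpha_y$. The sum above never exceeds $h_i$, so weak duality gives

$$\sum_yp_y\alpha_y\le\Phi^*. \tag{7}$$

A client with a positive term in the sum is a *contributor* of $i$. A contributor of a tight facility satisfies $d_{iy}<\alpha_y\le\theta_i$.

For a tight facility of positive price, its *rank* $r_i$ is $\theta_i$ rounded up to a power of two. Two such facilities are *neighbors* if they share a contributor. Neighbors $i,i'$ have intersecting intervals and are at distance at most $2\min(r_i,r_{i'})$.

---
**Algorithm 2** Choose-Leases

1. Run the dual ascent, and buy all free facilities.
2. For each rank $r$, from largest to smallest:
   - Discard each facility of rank $r$ whose interval is covered by the intervals of its neighbors that have lower rank or were bought at a higher rank.
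   - While facilities of rank $r$ remain, let the most expensive one be a *leader*. Its *group* consists of itself and its remaining neighbors of rank $r$. Buy the leader, a group member that starts earliest, and a group member that ends latest. Remove the group.

**Output:** The set $F$ of facilities bought.

---

**Lemma 7.** *Algorithm 2 runs in polynomial time and returns $F$ with $\Phi(F)\le15\,\Phi^*$.*

*Proof.* Each event of the ascent makes a facility tight or freezes a client, so the running time is polynomial.

Leaders of equal rank share no contributor. Suppose a client contributes to three leaders, which then have distinct ranks. Their intervals share a slot, so one of them is covered by the other two. Each of those two has a lower rank or was bought at a higher rank. The covered leader would thus have been discarded.

Hence each client contributes to at most two leaders. The purchases from a group cost at most three times the price of its leader. Therefore $h(F)\le6\sum_yp_y\alpha_y$.

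Next we show, by induction on increasing rank, that in every slot in which a ranked facility $i$ is active, some bought active facility lies within distance $4r_i$ of it.

- If $i$ belongs to a group, all intervals of that group meet the interval of its leader. The three purchases thus cover the interval of $i$, and each is within $4r_i$ of $i$.
- If $i$ was discarded, the slot is covered by a bought neighbor within $2r_i$, or by a neighbor $i'$ with $r_{i'}\le r_i/2$. In the latter case, induction gives distance at most $2r_{i'}+4r_{i'}\le3r_i$.

The witness $i$ of a client $y$ is either free or has $r_i\le2\alpha_y$. So $A_F(y)\le9\alpha_y$, and (7) completes the proof. ■

### D. Bounding the performance of the plan

The plan is $X^F$, where $X$ comes from Algorithm 1 and $F$ from Algorithm 2.

**Theorem 1.** *Consider any undirected network with fixed link costs, node- and slot-dependent rents, no capacity limits, and independent requests with known probabilities. The plan $X^F$ is computed in randomized polynomial time and satisfies*
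$$\mathbb E[L(X^F)]\le C\cdot\mathrm{ADP},$$
*where $C$ is an absolute constant.*

*Proof.* There are polynomially many points and scales, so Algorithm 1 runs in polynomial time. Let $Y$ be the schedule of Lemma 2. By (4) and Lemmas 6 and 7,

$$L(X^F)\le901\,c(X)+7965\sum_xp_x\delta(X,x)+7980\,L(Y).$$

Now apply Lemmas 2 and 4, together with $\mathrm{CLV}\le\mathrm{ADP}$. ■

*Remark:* The calculation gives $C<3\cdot10^6$. We have not optimized it. The theorem determines the order of approximability, and the constant is too large to be a practical guarantee.

## IV. Analytical results against a clairvoyant

We now ask how much is lost by having a forecast instead of the actual requests. Let $n=\sum_xp_x$. The upper bound below uses the balance between storage and delivery that Kantor and Kutten [7] used on a line.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathbb E[L(X^F)]=O\big(\sqrt{\log(2+n)}\big)\cdot\mathrm{CLV}.$$
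*Conversely, there are instances with arbitrarily large $n$, on a line with unit link costs and unit cache rents, in which $\mathrm{ADP}=\Omega(\sqrt{\log n})\cdot\mathrm{CLV}$.*

*Proof. Upper bound.* Put $c=c(X)$, $J=\lceil\log_2(2+n)\rceil$ and $k=\lceil\sqrt J\rceil$. A point $y$ with $\delta(X,y)\ge c$ is within distance $2\delta(X,y)$ of the server, so it can use a trivial lease. We may thus assume $c>0$.

Walk around a spanning tree of $X$, starting at $(o,1)$. The walk costs at most $2c$. For each $r\in\{c,c/2,\dots,c/2^J\}$, divide its visits to points into consecutive *blocks*, according to the integer part of the cost so far divided by $kr$.

For each block but the first, consider the leases that start in the block and have price at most $r$. Buy one that ends latest. There are at most $2c/(kr)$ such blocks, so the total price over all $r$ is at most $2c(J+1)/k\le4kc$.

Suppose $\delta(X,y)\le r$, attained at $x\in X$, and take a block containing $x$.

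- If it is the first block, the server is within $(k+1)r$ of $v_y$.
- If it has a point in slot $t_y$, the trivial lease of that point has access cost at most $(k+1)r$.
- Otherwise the whole block precedes slot $t_y$, since it is a walk through $x$. The lease $(x,y)$ was a candidate, so the lease bought for the block is active in slot $t_y$. Its access cost is at most $(k+2)r$.

Taking the least suitable $r$ gives $A_F(y)\le(k+2)\big(2\delta(X,y)+c/2^J\big)$ for these leases. Since $n\le2^J$,

$$\Phi^*\le(5k+2)\,c(X)+2(k+2)\sum_yp_y\delta(X,y).$$

The bound follows from (4) and Lemmas 4 and 7.

*Lower bound.* Fix a positive integer $K$ and put $m=5K2^{K^2}$. Take the line $0,1,\dots,m$ with server $0$, and let $T=2^{K^2}$. All of the nodes $1,\dots,m$ request in slot $1$. For $j=1,\dots,K^2$, each of them requests in slot $2^j$ with probability $2^{-j}/K^2$. Then $m\le n\le2m$, so $\log n=\Theta(K^2)$.

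A clairvoyant can send the file along the line in slot $1$ and retain it only at nodes that will request again. The expected rent is at most $m/K^2$ for each $j$. Hence $\mathrm{CLV}\le2m$.

Now fix an adaptive policy and an index $j$, and put $\beta=K2^j$. Divide $1,\dots,m$ into intervals of $5\beta$ nodes, each made of five equal parts. Charge to an interval all arcs with both ends at its nodes and with head in a slot of $(2^{j-1},2^j]$. These sets of arcs are disjoint over all intervals and all $j$. Condition on the history before slot $2^j$, and consider two cases.

Suppose a copy is retained into slot $2^j$ in one of the three central parts. Trace it back to the retention arc that leaves slot $2^{j-1}$. Either it stayed in the interval and paid rent $2^{j-1}$, or it crossed an outer part and paid at least $\beta\ge2^{j-1}$.

Suppose there is no such copy. The middle part has a request with probability at least $1-e^{-1/K}\ge1/(2K)$. Serving it costs at least $\beta$ inside the interval.

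In both cases the expected charge is at least $2^{j-1}$. Therefore
$$\mathrm{ADP}\ge\sum_{j=1}^{K^2}\frac{m}{5K2^j}\,2^{j-1}=\frac{mK}{10}\ge\frac K{20}\,\mathrm{CLV}.\qquad■$$

*Remark:* In the model of [7] the origin also pays rent, which adds at most $T\le m$ to the offline cost above. By Yao's principle, every randomized online algorithm on a line therefore has ratio $\Omega(\sqrt{\log N})$. This matches the deterministic upper bound of [7] and improves the randomized lower bound $\Omega(\sqrt[3]{\log N})$ given there.

## V. Analytical results for finite caches

Now let there be $M$ unit-size files, with requests independent across files, nodes and slots. Node $v\ne o$ may retain at most $B_v\ge1$ files from one slot to the next. Files in transit within a slot occupy no cache space. Let $\mathrm{ADP}_B$ be the least expected cost of an adaptive policy that controls all files jointly and obeys these capacities.

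Because Theorem 1 allows arbitrary rents, we can impose a congestion price at every node and slot. We combine it with multiplicative weights [20] and randomized rounding [21].

**Theorem 3.** *In this model, a randomized polynomial time algorithm finds, with probability at least $1/2$, proactive plans for all files with total expected cost $O(\mathrm{ADP}_B)$. Under these plans, each node $v\neq o$ retains $O(B_v+\log(NT))$ files in every slot.*

*Proof.* For $T=1$ there is no retention and Theorem 1 applies, so assume $T\ge2$. For a tuple $\mathbf X$ of plans, one per file, let $L(\mathbf X)$ be its total cost. For $v\ne o$ and $t<T$, let $u_{vt}(\mathbf X)\le M$ be the number of files it retains at $v$ after slot $t$, divided by $B_v$.

Suppose we have a guess $\Gamma\ge\mathrm{ADP}_B$. Given positive weights $w_{vt}$ with sum $W$, increase each rent $a_v(t)$ by $\Gamma w_{vt}/(WB_v)$. The optimal joint policy then costs at most $2\Gamma$. Its restriction to one file is a randomized adaptive policy for that file, because the requests for the other files are independent of it.

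Apply Theorem 1 to each file with the increased rents. By Markov's inequality, with probability at least $1/2$ the resulting tuple satisfies

$$L(\mathbf X)+\frac\Gamma W\sum_{v,t}w_{vt}\,u_{vt}(\mathbf X)\le4C\Gamma. \tag{8}$$

This condition can be checked.

Start with unit weights and run $J=\lceil M\log_2(NT)\rceil$ rounds. In each round, make up to $\lceil\log_2(10J)\rceil$ attempts to satisfy (8). Then multiply each $w_{vt}$ by $1+u_{vt}(\mathbf X)/M$. All rounds succeed with probability at least $9/10$.

Each round multiplies $W$ by at most $1+4C/M$, and multiplies $w_{vt}$ by at least $2^{u_{vt}/M}$. So the average of $u_{vt}$ over the rounds is at most
$$\frac MJ\log_2(NT)+4C\log_2e\le6C+1.$$

To find $\Gamma$, let $\Gamma_0$ be the largest value of $p_xd(o,v_x)$ over all files and points. Then $\Gamma_0\le\mathrm{ADP}_B\le MNT\,\Gamma_0$, and the case $\Gamma_0=0$ is trivial. Try $\Gamma_0,2\Gamma_0,\dots$ up to $2MNT\,\Gamma_0$, and stop when all rounds succeed. With probability at least $9/10$ we stop with $\Gamma\le2\,\mathrm{ADP}_B$.

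Finally, each file independently picks a uniformly random round and uses its plan from that round. By Markov's inequality, the total cost is at most $16C\Gamma$ with probability at least $3/4$.

The load at $(v,t)$ is a sum of independent indicators with mean at most $(6C+1)B_v$. The Chernoff bound states that such a sum is at least $s$ with probability at most $2^{-s}$, whenever $s$ is at least six times the mean. Take $s=6(6C+1)B_v+\log_2(10NT)$ and a union bound over $(v,t)$. The total failure probability is at most $1/10+1/4+1/10<1/2$. ■

In particular, if every cache holds $\Omega(\log(NT))$ files, then both cost and capacity are within constant factors.

## VI. Conclusion

We studied proactive retention aware caching in multi-hop undirected networks with independent requests. For large caches, a plan computed from the forecast alone is within a constant factor of the best adaptive policy, for arbitrary node- and slot-dependent rents. Reacting to requests is worth at most a factor of three, while knowing them in advance is worth a factor $\Theta(\sqrt{\log(2+n)})$ in the worst case. The constant cost factor extends to finite caches when capacities are enlarged.

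Our proofs need symmetric link costs that do not change over time. They do not cover one-way broadcast links, a fixed fee for each write, or rents that depend on the age of a copy written during the frame. These cases remain open, as do a practical constant and a guarantee that respects the capacities exactly.
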